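# PSPACE-completeness of high-multiplicity scheduling with a fixed number of job classes: one regularly supplied resource, and flow shops with two or three machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single machine scheduling with a non-renewable resource that is delivered at regular intervals. Identical jobs are given by their multiplicities, and all numbers are encoded in binary. If the deliveries are listed one by one, minimizing the total completion time belongs to NP. We prove that it becomes PSPACE-complete if one unit of the resource arrives in each time unit, even with at most 14 job classes.

Equivalently, the high-multiplicity two-machine flow shop with the total completion time objective is PSPACE-complete for 14 job classes. The same method shows that the high-multiplicity three-machine flow shop with the makespan objective is PSPACE-complete for 22 job classes. Hence, unless NP = PSPACE, optimal schedules of these problems have no short, efficiently verifiable description.

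If the number of job classes and the supply period are part of the input, the single machine problem is PSPACE-complete even when each job requires one unit of the resource.

## 1 Introduction

Repetitive production involves few kinds of products, many copies of each, and a steady inflow of raw material. A few numbers describe such an instance. It is natural to ask whether an optimal schedule has a similarly short description, and whether one can be found efficiently when the number of products is fixed. We show that both answers are negative unless NP = PSPACE.

Formally, there is one machine and one non-renewable resource. Job $j$ has a processing time $p_j$, a weight $w_j$ and a requirement $a_j$, all positive integers. It removes $a_j$ units from the stock when it starts, and it runs without interruption. The stock is replenished at given dates and may never be negative. We minimize $\sum w_jC_j$, where $C_j$ is the completion time of job $j$.

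Györgyi and Kis (2020) studied this problem with $h$ classes of identical jobs and an explicit list of $q$ supplies. They described a schedule by $hq$ batches, one for each class and supply period, which places the problem in NP. They proved NP-hardness for $q=2$ and $a_j=w_j=1$, and gave an FPTAS for equal requirements when $h$ and $q$ are constant. Their description of a schedule is short only because the supplies are listed individually. Here we encode the supplies as compactly as the jobs.

### 1.1 Terminology

We use the three-field notation, with $nr=1$ for the resource. The tag $hme$ means that the input lists $h$ job classes with their multiplicities. The tag $reg$ means *regular supply*: $b$ units arrive at each of the dates $0,T,2T,\dots$. All numbers, including the job parameters, are part of the input and are encoded in binary. Complexity statements refer to deciding whether some schedule has value at most a given bound.

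Fix an order of the jobs, and let $A_k$ be the total requirement of the first $k$ of them. With $C_0=0$, the best schedule in this order starts the $k$th job at

$$\max\{C_{k-1},\ T(\lceil A_k/b\rceil-1)\}.\tag{1}$$

In a *flow shop*, each job visits the machines in the same order, and we write a job as the tuple of its operation lengths. For $F2\,||\sum C_j$ and $F3\,||\,C_{\max}$, some optimal schedule uses the same job order on all machines (Conway, Maxwell, & Miller, 1967). We consider only such schedules.

If $b=1$, delaying the schedule (1) by $T$ gives the schedule of the second machine in the flow shop with jobs $(Ta_j,p_j)$. The two problems are therefore equivalent, as Toker, Kondakci, and Erkip (1991) observed for the makespan.

All these problems belong to PSPACE. A nondeterministic algorithm can guess the order job by job. It stores only the number of jobs used from each class, the last completion time on each machine, and the objective value so far. The theorem of Savitch (1970) then applies, so only hardness needs proof below.

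### 1.2 Main results

**Theorem 1.** *The problem $1|nr=1,reg,hme|\sum C_j$ is PSPACE-complete, even if $b=T=1$ and $h\le14$. Equivalently, $F2|hme|\sum C_j$ is PSPACE-complete for $h\le 14$.*

Györgyi and Kis concentrate on two special cases. Under regular supply both are PSPACE-complete if the number of classes is unrestricted.

**Theorem 2.** *If $h$ is part of the input, the following problems are PSPACE-complete:*

*(i) $1|nr=1,a_j=1,reg,hme|\sum C_j$, even if $b=1$;*

*(ii) $1|nr=1,p_j=1,w_j=a_j,reg,hme|\sum w_jC_j$.*

Our method also applies to the makespan.

**Theorem 3.** *The problem $F3|hme|C_{\max}$ is PSPACE-complete for $h\le22$.*

The numbers of machines in the flow shop results cannot be lowered unless P = PSPACE. The rules of Smith (1956) and Johnson (1954) keep each class together, and they solve $1|hme|\sum C_j$ and $F2|hme|C_{\max}$ in polynomial time.

A short verifiable schedule would be an NP certificate, which gives the following consequence.

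**Corollary 1.** *Unless NP = PSPACE, none of the problems in Theorems 1–3 admits an encoding of schedules such that some optimal schedule always has a code of polynomial size, and feasibility and objective value can be determined from the code in polynomial time.*

Table 1 compares the previous and the new results.

**Table 1.** Previous and new results.

| Problem | Supplies | Classes | Result | Source |
|---|---|---|---|---|
| $1\mid nr=1,a_j=1,hme\mid\sum C_j$ | two | arbitrary | NP-complete | Györgyi and Kis (2020) |
| $1\mid nr=1,a_j=\bar a,hme\mid\sum w_jC_j$ | constant number | constant | FPTAS | Györgyi and Kis (2020) |
| $F2\mid\mid\sum C_j$ and $F3\mid\mid C_{\max}$ | – | jobs listed | strongly NP-complete | Garey et al. (1976) |
| $1\mid nr=1,hme\mid\sum C_j$ | regular | 14 | PSPACE-complete | Theorem 1 |
| $F2\mid hme\mid\sum C_j$ | – | 14 | PSPACE-complete | Theorem 1 |
| $1\mid nr=1,a_j=1,hme\mid\sum C_j$ | regular | arbitrary | PSPACE-complete | Theorem 2 |
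| $1\mid nr=1,p_j=1,w_j=a_j,hme\mid\sum w_jC_j$ | regular | arbitrary | PSPACE-complete | Theorem 2 |
| $F3\mid hme\mid C_{\max}$ | – | 22 | PSPACE-complete | Theorem 3 |

Section 3 proves the hardness of two problems about ordering integers, and Section 4 derives Theorem 2. The main step is in Section 5, where an arbitrarily long list of integers is replaced by twelve integers on the arcs of a fixed graph. Sections 6 and 7 turn these arcs into job classes.

### 1.3 Notation

| Symbol | Meaning |
|---|---|
| $h$ | number of job classes |
| $b,\ T$ | size and period of the supplies |
| $d_i,\ s_i$ | a step (or arc value) and its multiplicity |
| $N,\ D$ | the totals $\sum_i s_i$ and $\sum_i s_i\lvert d_i\rvert$ of the instance being reduced |
| $x_t$ | sum of the first $t$ steps, called a *height* |
| $f(J)$ | $\sum_{i\in J}f_i$, for any indexed family $f$ |

## 2 Previous work

Machine scheduling with non-renewable resources goes back to Carlier (1984). Regular supplies were considered by Toker et al. (1991), by Grigoriev, Holthuijsen, and van de Klundert (2005), and by Gafarov, Lazarev, and Werner (2011). With listed jobs and supplies, the case $a_j=w_j=1$ is strongly NP-hard (Bérczi, Király, & Omlor, 2024). Garey, Johnson, and Sethi (1976) proved strong NP-hardness of both flow shop problems. Hoogeveen and Kawaguchi (1999) treated $F2\,||\sum C_j$ with equal first operations.

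The study of high multiplicities was developed by Hochbaum and Shamir (1991). Brauner, Crama, Grigoriev, and van de Klundert (2005) discuss the difficulty of representing schedules and proving membership in NP. For a fixed number of item types, Goemans and Rothvoss (2020) solved bin packing and several scheduling problems in polynomial time. Koutecký and Zink (2020) proved NP-hardness with six job types on an unbounded number of related machines. PSPACE-hardness is known for periodic problems with an infinite horizon (Orlin, 1981), including pinwheel scheduling (Fotakis et al., 2026).

Section 3 follows two ideas of Fearnley and Jurdziński (2013): a winning strategy is listed play by play, and several counters are kept in the digits of one integer. They proved that reachability with one bounded counter is PSPACE-complete. A recent preprint (arXiv:2612.41091) shows this for a single control state. Lemma 3 is a counterpart with prescribed multiplicities, that is, for the stock size problem of Kellerer, Kotov, Rendl, and Woeginger (1998). The objective in Lemma 2 is related to the average-energy objective of Bouyer et al. (2015).

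Section 5 uses the standard construction of Christoffel words (Berstel, Lauve, Reutenauer, & Saliola, 2008). Alternating sums along rotations were studied by O'Bryant, Reznick, and Serbinowska (2006). Nguyen and Pak (2017) used continued fractions to store a large instance in a constant number of integers, in their work on Presburger arithmetic.

## 3 Two stock problems are PSPACE-hard

We are given integer *steps* $d_1,\dots,d_m$, multiplicities $s_i\ge1$ with $\sum_i s_id_i=0$, and an integer $R\ge0$. An *arrangement* is a sequence that contains step $i$ exactly $s_i$ times. Its *area* is $\sum_{t=1}^N x_t$.

- SUM-STOCK: is there an arrangement with nonnegative heights and area at most $R$?
- MAX-STOCK: is there an arrangement with all heights in $[0,R]$?

We reduce from QUANTIFIED PARTITION. Its input consists of integers $c_1,\dots,c_n$ and quantifiers $Q_1,\dots,Q_n$ with $Q_n=\forall$. For variables $\sigma_i\in\{+1,-1\}$, let $F_i(\sigma_{i+1},\dots,\sigma_n)$ be the formula

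$$Q_i\sigma_i\cdots Q_1\sigma_1:\quad c_1\sigma_1+\dots+c_n\sigma_n=0.$$

The question is whether $F_n$ is true.

**Lemma 1.** *QUANTIFIED PARTITION is PSPACE-hard.*

*Proof.* In a subset-sum game, a universal and an existential player alternately choose one number from each of a list of pairs. The existential player wins if the chosen numbers sum to a target $S$. Deciding the winner is PSPACE-complete (Fearnley & Jurdziński, 2013, Lemma 2, following Travers, 2006).

Number the pairs $\{y_i,y_i'\}$, $1\le i<n$, from last to first. Write the chosen number as $(y_i+y_i'+\sigma_i(y_i-y_i'))/2$. The winning condition becomes $\sum_{i<n}c_i\sigma_i+c_n=0$, where $c_i=y_i-y_i'$ and $c_n=\sum_{i<n}(y_i+y_i')-2S$. Multiply $c_n$ by a new outermost universal variable. Negating all variables preserves the equation, so the answer is unchanged. ∎

In the next two proofs the steps and the bound $R$ are vectors. A vector $(y_1,\dots,y_k)$ stands for the integer $\sum_i y_iM^{k-i}$. We take $M$ larger than twice the absolute value of every entry of $R$, and of every possible height or area. Polynomially many bits suffice, and all comparisons are then lexicographic.

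**Lemma 2.** *SUM-STOCK is PSPACE-hard.*

*Proof.* Let $r_i=2^{|\{j\le i:\,Q_j=\forall\}|}$. For $1\le i\le n$ and each sign $\sigma$, there are $r_n/2$ copies of a symbol $v_i^\sigma$ and $r_n/(2r_{i-1})$ copies of a symbol $z_i^\sigma$. We define words over these symbols.

- A *0-block* is a word $v_1^{\sigma_1}\cdots v_n^{\sigma_n}$ with $\sum_i c_i\sigma_i=0$.
- A *$\sigma$-branch* of level $i$ is a word $Xz_i^\sigma$, where $X$ is an $(i-1)$-block that does not contain $v_i^{-\sigma}$.
- If $Q_i=\exists$, an *$i$-block* is one branch of level $i$. If $Q_i=\forall$, it is a $+$branch followed by a $-$branch.

An $i$-block contains $r_i$ 0-blocks, and all $i$-blocks agree apart from signs. By induction, $F_i(\sigma_{i+1},\dots,\sigma_n)$ holds if and only if there is an $i$-block in which every copy of $v_j$, $j>i$, has sign $\sigma_j$. Thus $F_n$ holds if and only if an $n$-block exists.

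In that case some $n$-block has the prescribed multiplicities. Take a $+$branch of level $n$. Obtain the $-$branch from it by negating all signs and exchanging the two branches at each lower universal level.

We now define the coordinates of the symbols one at a time. Each coordinate gets a *target*, and $R$ is the vector of targets. Consider an arrangement with nonnegative heights and area at most $R$. We maintain this invariant:

> In the coordinates treated so far, the area equals the target. The arrangement is cut into *pieces* of known form, and these coordinates of the height vanish at the end of every piece.

Initially the pieces are the single symbols. Let $y_t$ be the next coordinate of the height. By the invariant, $y_t\ge0$ at the ends of pieces, and $\sum_t y_t$ is at most its target. In each case below we show that $\sum_t y_t$ is also at least its target, and we describe when equality holds. Every coordinate will have total zero.

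One kind of coordinate is used repeatedly. Take two disjoint families of $k$ pieces each. Suppose that each family is recognized by the last symbols of its pieces, which occur nowhere else, and that all pieces of the second family have length $\ell$. To *link* the families, give these last symbols the entries $+1$ and $-1$, respectively, and give all other symbols the entry 0.

Then $y$ changes only at ends of pieces, so it is nonnegative throughout. Hence the $j$th piece of the first family precedes the $j$th piece of the second. The area is the sum of the distances between their ends, so it is at least the target $k\ell$. Equality holds exactly when each such pair is consecutive. We then merge each pair into one piece.

The coordinates are as follows. Unspecified entries are zero.

**(a)** For $i=2,\dots,n$, link the pieces ending in $v_{i-1}^\pm$ to the symbols $v_i^\pm$. This forms *rows* $v_1^{\sigma_1}\cdots v_n^{\sigma_n}$.

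**(b)** Give $v_i^\sigma$ the entry $\sigma c_i$, with target 0. The area is

$$\sum_{\text{pieces }X}|X|\cdot(\text{value of } y\text{ before }X)\;+\;\sum_{\text{rows}}\ \sum_{i=1}^n(n-i+1)c_i\sigma_i .$$

The second sum is zero because $v_i^+$ and $v_i^-$ are equally frequent. The first is nonnegative, and it vanishes exactly when every row is a 0-block.

**(c)** For $i=1,\dots,n$, add the following coordinates in order.

First, link the $(i-1)$-blocks to the symbols $z_i^\pm$. There are $r_n/r_{i-1}$ of each.

Second, give $v_i^+$ the entry 1 and $z_i^+$ the entry $-r_{i-1}$. Within a piece, $y$ can decrease only at the last symbol, so $y\ge0$ throughout. If position $t$ lies in the part $X$ of a piece $Xz_i^+$, let $e_t$ count the symbols $v_i^\pm$ of $X$ up to $t$. Otherwise let $e_t=0$.

In the former case at most $r_{i-1}-e_t$ increments remain before $z_i^+$ subtracts $r_{i-1}$. Therefore $y_t\ge e_t$ for all $t$. The sum $\sum_t e_t$ does not depend on the arrangement, and it is the target. It can be computed in polynomial time from the recursive definition of blocks. Equality means $y=e$, which holds exactly when every piece $Xz_i^\pm$ is a branch.

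Third, if $Q_i=\forall$, link the $+$branches to the $-$branches.

After the last coordinate the arrangement is a single $n$-block, so $F_n$ is true.

Conversely, an $n$-block with the prescribed multiplicities meets every target. All coordinates of its heights are nonnegative, except possibly coordinate (b). That coordinate is nonzero only strictly inside a row, where an earlier coordinate from (a) equals 1. So all heights are nonnegative. ∎

**Lemma 3.** *MAX-STOCK is PSPACE-hard.*

*Proof.* Let $H=2n+1$. For $1\le k<H$ and each sign $\sigma$, there are $2^{H-k-1}$ copies of a symbol $u_k^\sigma$ of *level* $k$. There is also one unsigned symbol of each of the levels $H$ and $H+1$.

The *0-tree* is the empty word. A *$k$-tree* consists of a $(k-1)$-tree, a symbol of level $k$ called its root, and another $(k-1)$-tree, in this order. Let $\bar\sigma_j$ be the average sign of the level-$j$ symbols in a given tree. A tree is *valid* if it and all its subtrees satisfy the following conditions, for $1\le i\le n$:

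1. every $n$-tree has $\sum_{j\le n} c_j\bar\sigma_j=0$;
2. every $(n+i)$-tree has $\bar\sigma_i=\bar\sigma_{n+i}$;
3. if $Q_i=\forall$, every $(n+i+1)$-tree has $\bar\sigma_{n+i}=0$.

Condition 2 says that all level-$i$ symbols of an $(n+i)$-tree have the sign of its root. So in an $(n+i+1)$-subtree of a valid $H$-tree, the levels $i+1,\dots,n$ have constant signs. These signs satisfy $F_i$. For $i=0$ this is condition 1, and the inductive step follows from condition 3. Hence a valid $H$-tree implies $F_n$.

If $F_n$ holds, sign the levels $2n,\dots,n+1$ from the top according to a winning strategy. Let each symbol of level $i\le n$ copy its ancestor of level $n+i$. Take the right half of the tree to be the negation of the left half. This gives a valid $H$-tree with the prescribed multiplicities.

The coordinates come in groups $k=1,\dots,H$. Group $k$ begins with a *shape coordinate*, which is 0 on levels below $k$, $+1$ on level $k$, and $-1$ on higher levels. It continues with one coordinate for each condition on $k$-trees. After clearing denominators, such a condition says that a sum over the symbols of the tree vanishes, where $u_j^\sigma$ contributes $\sigma\lambda_j$ for some integer $\lambda_j$. These contributions are the entries, and levels above $k$ get 0.

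Let $R$ be 1 in the shape coordinates and 0 elsewhere. The steps sum to zero, and the symbol of level $H+1$ equals $-R$.

Consider a valid $H$-tree followed by that symbol. For $t<2^H$, the $k$th shape coordinate of $x_t$ is the $k$th least significant bit of $t$. If the first $k$ bits are all equal, the prefix of length $t$ cuts no $k$-tree, so the other coordinates of groups $1,\dots,k$ vanish. Thus the first coordinate in which $x_t$ differs from 0, or from $R$, is a shape coordinate. It follows that $0\le x_t\le R$.

Conversely, take an arrangement with heights in $[0,R]$. The step $-R$ ends at height 0. Shift the arrangement cyclically so that this step is last, and delete it. Every run of consecutive steps has sum at most $R$.

Assume inductively that the word consists of $2^{H-k+1}$ valid $(k-1)$-trees, separated by single symbols of level at least $k$. This is trivial for $k=1$. In the groups below $k$, each tree sums to $R$ and each separator equals $-R$. A run that begins and ends with a whole tree therefore agrees with $R$ in these groups, so its $k$th shape coordinate is at most 1.

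Consequently no two successive separators have level $k$. Of the $2^{H-k+1}-1$ separators, $2^{H-k}$ have level $k$. They must be the odd-numbered ones, and they form $k$-trees.

Each $k$-tree agrees with $R$ up to and including the $k$th shape coordinate. If group $k$ has a further coordinate, the sum of each tree in it is thus at most 0. These sums add up to 0, so each is 0. The same argument applies in turn to the remaining coordinates of the group. Hence the $k$-trees are valid, and for $k=H$ we obtain a valid $H$-tree. ∎

## 4 The cases $a_j=1$ and $p_j=1,\ w_j=a_j$ are PSPACE-complete

We first show how to forbid unnecessary idle time by adding long jobs. This device also appears in Garey et al. (1976) and in Györgyi and Kis (2020). The *idle time* of a two-machine schedule is the time for which the second machine is idle before the last completion.

**Lemma 4.** *Consider an instance of $F2|hme|\sum C_j$ in which both machines have total load $P$, and every schedule has idle time at least a given integer $I\ge1$. Let $\Theta\ge0$ be an integer. In polynomial time one can add one job class, with first operation $I$, and compute a bound $\Theta^*$ with the following property. The new instance has a schedule of value at most $\Theta^*$ if and only if the old one has a schedule with idle time $I$ and value at most $\Theta$.*

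*Proof.* Add $\ell=\Theta+1$ jobs $(I,p_0)$, where $p_0=\Theta+\ell(P+I)+1$, and put

$$\Theta^*=\Theta+\ell(P+I)+p_0\tbinom{\ell+1}{2}.$$

If the new jobs are appended to a schedule with idle time $I$, the $i$th of them can complete at $P+I+ip_0$. This proves one direction.

In any schedule the $i$th new job completes no earlier than $ip_0$. If an old job follows a new one, the value is at least $p_0\binom{\ell+1}2+p_0>\Theta^*$. So in a schedule of value at most $\Theta^*$ the old jobs come first. Let $I'\ge I$ be their idle time and $\Theta'$ their value. Then $\Theta'+\ell I'\le\Theta+\ell I$. By (1) we may assume that all times are integers, so $I'=I$ and $\Theta'\le\Theta$. ∎

*Proof of Theorem 2.* We reduce from SUM-STOCK.

(i) Let $T=D+1$, and create $s_i$ flow shop jobs $(T,T+d_i)$. Every schedule has idle time at least $T$. An order can be scheduled with idle time exactly $T$ if and only if all its heights are nonnegative. In that case $C_k=(k+1)T+x_k$.

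Apply Lemma 4 with $I=T$ and $\Theta=R+T\sum_{k=1}^N(k+1)$. All first operations of the resulting instance equal $T$. It is therefore equivalent to a single machine instance with $a_j=b=1$.

(ii) Let $b=(N+1)D+R+1$ and $T=N^2b+1$. Create $s_i$ unit-length jobs with $w_j=a_j=b-d_i$. Fix an order and index the jobs by position.

We have $A_k=kb-x_k$ and $|x_k|<b$. By (1), job $k$ completes within $N$ time units after the date $\ell_kT$, where $\ell_k=k-1$ if $x_k\ge0$, and $\ell_k=k$ otherwise. The total weight is $Nb$. Hence the objective value is $T\sum_k a_k\ell_k$ plus a nonnegative term smaller than $T$. Since the steps sum to zero,

$$\sum_k a_k\ell_k=b\tbinom N2+\sum_k x_k+\sum_{k:\,x_k<0}a_k .$$

If some height is negative, the last two sums total at least $-ND+b-D>R$. So the optimum is less than $T\big(b\binom N2+R+1\big)$ exactly for yes-instances. ∎

## 5 Reduction to a graph with twelve arcs

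Let $\mathcal G$ be the directed graph on the vertices $1,2,3,4$ with two arcs $1\to2$, two arcs $2\to1$, five loops at 3, and the arcs $2\to3$, $3\to4$ and $4\to1$.

An instance gives each arc $e$ an integer value $d_e$ and a multiplicity $s_e\ge0$. We require that $\sum_e s_ed_e=0$, and that the entering and leaving multiplicities agree at each vertex. A *tour* is a closed walk from vertex 1 that uses each arc $e$ exactly $s_e$ times. Let $v_t$ be the vertex reached after $t$ arcs, and $x_t$ the sum of their values.

- SUM-TOUR: given integers $\Omega\ge1$ and $B\ge0$, is there a tour with all $x_t\ge0$ and with *cost* $\sum_t\omega(v_t)x_t\le B$? Here $\omega(4)=\Omega$, and $\omega(v)=1$ otherwise.
- MAX-TOUR: given integers $B_1,\dots,B_4\ge0$, is there a tour with $0\le x_t\le B_{v_t}$ for all $t$?

**Lemma 5.** *SUM-TOUR and MAX-TOUR are PSPACE-hard.*

One passage through $\mathcal G$ will simulate one step of a stock problem. The passage must spell a long fixed word, and it can move to vertex 3 only at a sparse set of positions in that word. A multiplication and two divisions with remainder then convert the chosen position into a step $d_i$.

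Fix an instance $(d_i,s_i)_{i\le m}$, $R$ of either stock problem. Put

$$\Delta=1+\max_i|d_i|,\qquad f_i=d_i+\Delta\ge1,\qquad \kappa=1+\sum_i f_i .$$

Let $g$ be the least integer with $2^g>\max\{N,8m\kappa\}$, and let $K=mg+1$.

### 5.1 The word and the multiplier

Define words over $\{\uparrow,\downarrow\}$ by

$$U_0={\uparrow},\qquad V_0={\downarrow},\qquad U_{k+1}=U_kV_k^{e_k},\qquad V_{k+1}=U_{k+1}^2V_k,$$

where $e_k=4$ for $k\in\{g,2g,\dots,mg\}$, and $e_k=2$ otherwise. Let $W=U_K$ have $\alpha$ letters $\uparrow$, $\beta$ letters $\downarrow$, and length $L=\alpha+\beta$. Put $\tau_i=2|V_{ig}|$ for $1\le i\le m$.

Since $|U_k|\le|V_k|$, we have $2|V_k|\le|V_{k+1}|\le11|V_k|$. So all these numbers can be computed in polynomial time, and

$$\tau_{i+1}\ge2^g\tau_i.\tag{2}$$

For a word $X$, let $\varphi(X)$ be the number of letters $\downarrow$ in even positions minus the number in odd positions. Positions start at 1.

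**Lemma 6.**

*(i) The numbers $\alpha$ and $\beta$ are coprime. If $\uparrow$ counts $+\beta$ and $\downarrow$ counts $-\alpha$, the prefix of $W$ of length $t$ has sum $t\beta\bmod L$.*

*(ii) One can compute in polynomial time an integer $t_0$ with the following property. The prefix of $W$ of length $t$ has $\varphi=K$ if and only if $t=t_0+\tau(J)$ for some $J\subseteq\{1,\dots,m\}$. Each such $t$ is even, and the letter in position $t$ is $\downarrow$.*

*Proof.* (i) The prefix sum is congruent to $t\beta$ modulo $L$, so it suffices to show that it lies in $[0,L)$.

Our pairs of words arise from $(\uparrow,\downarrow)$ by the operations $(U,V)\mapsto(UV,V)$ and $(U,V)\mapsto(U,UV)$. Hence $W$ arises from the word $\uparrow$ by a sequence of substitutions ${\uparrow}\mapsto{\uparrow\downarrow}$ and ${\downarrow}\mapsto{\uparrow\downarrow}$. The word $\uparrow$ has the claimed properties with respect to its own letter counts $(1,0)$.

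The substitutions change the counts $(\alpha,\beta)$ to $(\alpha,\alpha+\beta)$ and $(\alpha+\beta,\beta)$, respectively, so they preserve coprimality. The image of each letter has the same sum under the new counts as the letter had under the old ones. Each new prefix sum exceeds an old one by $\alpha$ in the first case, and by $\beta$ in the second. The length grows by the same amount, so the bounds are preserved.

(ii) We have $\varphi(XY)=\varphi(X)+(-1)^{|X|}\varphi(Y)$. All $U_k$ and $V_k$ have odd length, so their squares have $\varphi=0$. It follows that $\varphi(U_k)=0$ and $\varphi(V_k)=-1$.

We show for $k\ge1$ that $\varphi$ lies in $[1-k,k]$ on the prefixes of $U_k$, and in $[-k,k-1]$ on those of $V_{k-1}$. Let $Z_k$ be the set of lengths of the prefixes of $U_k$ with $\varphi=k$. For $U_1={\uparrow\downarrow\downarrow}$ and $V_0={\downarrow}$ the bounds hold, and $Z_1=\{2\}$.

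In $V_k=U_kU_kV_{k-1}$, the prefixes ending in the second or third factor have values in $[-k,k-1]$. So all prefixes of $V_k$ have values in $[-k,k]$, and the value $k$ occurs exactly at the lengths in $Z_k$.

If $X$ is a prefix of $V_k$, then $\varphi(U_kV_k^jX)$ equals $-\varphi(X)$ for even $j$, and $1+\varphi(X)$ for odd $j$. This proves the bounds for $k+1$, and also that

$$Z_{k+1}=\{\,|U_k|+j|V_k|+z:\ j\text{ odd},\ 0<j<e_k,\ z\in Z_k\,\}.$$

There is a choice between $j=1$ and $j=3$ exactly when $k=ig$, and it changes the length by $\tau_i$. So $Z_K$ has the stated form, with $t_0=2+\sum_{k=1}^{K-1}(|U_k|+|V_k|)$. The recursion preserves the parity of a position and the letter in it. ∎

The next lemma is the classical nested-interval argument for rapidly growing sequences. Put $\mu=2m\tau_m$.

**Lemma 7.** *One can compute in polynomial time nonnegative integers $\gamma$, $j_i$ and $r_i<\mu/m$ such that*

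$$\gamma\tau_i=j_i\kappa\mu+f_i\mu+r_i\qquad(1\le i\le m).\tag{3}$$

*Proof.* We take $\gamma=\gamma_1+\dots+\gamma_m$. Given the earlier terms, let $y\in[0,\kappa\mu)$ be the residue of $f_i\mu-(\gamma_1+\dots+\gamma_{i-1})\tau_i$ modulo $\kappa\mu$, and put $\gamma_i=\lceil y/\tau_i\rceil$.

Then $\gamma_i\tau_i<2\kappa\mu$. Moreover, $(\gamma_1+\dots+\gamma_i)\tau_i$ is congruent to $f_i\mu$ plus a nonnegative number smaller than $\tau_i\le\mu/(2m)$. By (2), the later terms add

$$\sum_{k>i}\gamma_k\tau_i\le2\kappa\mu\sum_{k\ge1}2^{-gk}\le4\kappa\mu\,2^{-g}<\mu/(2m).$$

This gives $r_i<\mu/m$. Finally, $j_i\ge0$ because $f_i\mu+r_i<\kappa\mu$. ∎

### 5.2 The instance

We first give each arc a vector with four coordinates.

| No. | Arc | Letter | Vector |
|---|---|---|---|
| 1 | $1\to2$ | $\uparrow$ | $(\beta,\,0,\,\gamma,\,0)$ |
| 2 | $1\to2$ | $\downarrow$ | $(-\alpha,\,-1,\,\gamma,\,0)$ |
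| 3 | $2\to1$ | $\uparrow$ | $(\beta,\,0,\,\gamma,\,0)$ |
| 4 | $2\to1$ | $\downarrow$ | $(-\alpha,\,1,\,\gamma,\,0)$ |
| 5 | $2\to3$ | $\downarrow$ | $(-\alpha,\,1-K,\,\gamma-\gamma t_0,\,0)$ |
| 6 | $3\to3$ | $\uparrow$ | $(\beta,\,0,\,0,\,0)$ |
| 7 | $3\to3$ | $\downarrow$ | $(-\alpha,\,0,\,0,\,0)$ |
| 8 | $3\to3$ | – | $(0,\,0,\,-\kappa\mu,\,0)$ |
| 9 | $3\to3$ | – | $(0,\,0,\,-\mu,\,1)$ |
| 10 | $3\to3$ | – | $(0,\,0,\,-1,\,0)$ |
| 11 | $3\to4$ | – | $(0,\,0,\,-\mu,\,1-\Delta)$ |
| 12 | $4\to1$ | – | $(0,\,0,\,0,\,0)$ |

The *standard round* $i$ starts at vertex 1 and spells $W$, using arc 5 in position $t_0+\tau_i$. This is possible by Lemma 6(ii). It then uses the arcs 8, 9 and 10 exactly $j_i$, $f_i-1$ and $r_i$ times, respectively, and ends with the arcs 11 and 12. By Lemma 6 and (3), its vectors sum to $(0,0,0,d_i)$.

The multiplicity of an arc is its total number of uses in $s_i$ copies of standard round $i$, summed over $i$. These numbers can be computed in polynomial time. For $t=t_0+\tau_i$, the prefix of length $t$ contains $\lfloor t\beta/L\rfloor$ letters $\downarrow$, with $K$ more in even than in odd positions. This determines the uses of the arcs 1–7.

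Call a tour *clean* if the first coordinate of its partial sums stays in $[0,L)$, and the first three coordinates vanish at every visit to vertex 4.

**Claim 1.** *In a clean tour, the fourth coordinates at the successive visits to vertex 4 are the heights of an arrangement of the stock instance.*

*Proof.* After $k$ letters, the first coordinate is congruent to $k\beta$ modulo $L$, so it equals $k\beta\bmod L$. This determines the letters. There are $NL$ of them, and by Lemma 6(i) they spell $W^N$.

Cut the tour after each of the $N$ uses of arc 12. Each of the $N$ resulting rounds contains arc 5, and it starts and ends with first coordinate 0. Since $\beta$ and $L$ are coprime, its number of letters is a positive multiple of $L$. So each round spells $W$ exactly once. Nothing follows the last round, because both arcs leaving vertex 1 carry letters.

Suppose that a round uses arc 5 in position $t$. Its second coordinate sums to zero, so the prefix of length $t$ has $\varphi=K$. Hence $t=t_0+\tau(J)$ for some set $J$.

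Let $n_i$ count the rounds with $i\in J$. The total multiplicity of the arcs 1–5 gives $\sum_i(n_i-s_i)\tau_i=0$. We have $|n_i-s_i|\le N$, and (2) gives $N\sum_{k<i}\tau_k<\tau_i$. Therefore

$$n_i=s_i\quad\text{for all } i.\tag{4}$$

Let a round use the arcs 8, 9 and 10 exactly $k_8$, $k_9$ and $k_{10}$ times. Its third coordinate sums to zero, so by (3),

$$k_8\kappa\mu+(k_9+1)\mu+k_{10}=j(J)\kappa\mu+f(J)\mu+r(J).$$

Since $r(J)<\mu$, reduction modulo $\mu$ gives $k_{10}\ge r(J)$. By (4), both sides have the total $\sum_i s_ir_i$ over all rounds. So equality holds in every round.

Cancel these terms, divide by $\mu$, and reduce modulo $\kappa$. Since $f(J)<\kappa$, we get $k_9+1\ge f(J)$. Both sides have the total $\sum_i s_if_i$, so again equality holds in every round.

In particular, no set $J$ is empty. By (4) the sizes of the $N$ sets add up to $N$, so each is a singleton. Exactly $s_i$ rounds have $J=\{i\}$, and each of them changes the fourth coordinate by $f_i-\Delta=d_i$. ∎

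*Proof of Lemma 5.* Let $N'$ be the number of arcs in a tour. Let $Y_0$ be $N'$ times the largest absolute entry in the table. Put

$$M=Y_0+R+1,\qquad Y=3M^2Y_0,\qquad \Omega=2N'Y+1,\qquad M_1=\Omega(R+2N'Y)+1.$$

Replace each vector $(\rho,y_2,y_3,y_4)$ by the integer $M_1\rho+y$, where $y=M^2y_2+My_3+y_4$. Every partial sum has $|y|\le Y$. So a nonnegative height has $\rho\ge0$, and a height in $[0,R]$ has $\rho=y_2=y_3=0$. Set

$$B=M_1N\tbinom L2+\Omega R+N'Y,\qquad B_1=B_2=B_3=M_1(L-1)+Y,\qquad B_4=R.$$

Take a solution of the stock instance, and replace each step by its standard round. All heights of this tour are nonnegative:

- strictly inside a copy of $W$ we have $\rho>0$;
- from the end of $W$ until arc 11 is used, we have $\rho=y_2=0$ and $y_3\ge\mu$;
- after the arcs 11 and 12, the height is that of the arrangement.

For MAX-STOCK, the tour respects the bounds $B_v$. For SUM-STOCK, the first coordinate contributes $M_1N\binom L2$ to the cost. The part $y$ contributes at most $\Omega R$ at vertex 4, and at most $N'Y$ elsewhere. So the cost is at most $B$.

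Conversely, a solution of MAX-TOUR is clean, and Claim 1 gives a solution of MAX-STOCK.

Now take a solution of SUM-TOUR. Then $\rho\ge0$ throughout, so $\rho\ge k\beta\bmod L$ after the $k$th letter. These lower bounds add up to $N\binom L2$. If $\sum_t\omega(v_t)\rho_t$ were larger than this, the cost would be at least

$$M_1N\tbinom L2+M_1-\Omega N'Y>B.$$

Hence $\rho$ equals its lower bound after each letter, and $\rho=0$ after each arc without a letter. It follows that $\Omega\sum_{v_t=4}x_t\le\Omega R+2N'Y$. So the heights at vertex 4 sum to at most $R$, and each of them lies in $[0,R]$. The tour is therefore clean, and Claim 1 gives a solution of SUM-STOCK. Lemmas 2 and 3 complete the proof. ∎

## 6 Problem $1|nr=1,reg,hme|\sum C_j$ is PSPACE-complete for 14 job classes

Each arc will become a job class. One further class of filler jobs simulates weights, and Lemma 4 adds the last class.

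*Proof of Theorem 1.* By Section 1.1 it suffices to treat the flow shop. Take an instance of SUM-TOUR, and let $N$ and $D$ refer to its arcs. Put

$$\Lambda=D+B+1,\qquad Z=4\Lambda(ND+1),\qquad \eta(v)=Z\omega(v)+\Lambda v.$$

Any two values of $\eta$ differ by at least $\Lambda$, and $\eta(1)$ is the smallest.

We specify a job by a triple $(a',p',\delta)$. Its operations have the lengths

$$\big(2\Gamma+a',\ \ (2+\delta)\Gamma+p'\big),$$

where $\Gamma$ is chosen below. For each arc $e=(u,v)$ there are $s_e$ *arc jobs* with the triple

$$\big(\eta(u),\ \eta(v)+d_e,\ \eta(u)-1\big).$$

We add *fillers* $(0,0,-1)$ until the values $\delta$ sum to zero. The values $a'$ and $p'$ have the same total $P'$, so both machines have the same load. With sums over all jobs, put

$$\Theta_0=\tfrac12\Big(P'^2+\sum a'^2\Big)+\sum a'\big(p'-\eta(1)\big),\qquad \Theta_1=\Theta_0+Z(B+1)-1,$$

and let $\Gamma=1+\max\{\Theta_1,\ \eta(1)+P'\}$.

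Let $I=2\Gamma+\eta(1)$. If the first job is an arc job, the second machine starts no earlier than $I$. If it is a filler, the next job reaches that machine no earlier than $4\Gamma$, so the idle time is at least $3\Gamma>I$. Thus the idle time is always at least $I$. It equals $I$ exactly when the second machine works without a break from time $I$. By Lemma 4, at the price of a fourteenth class, we may restrict attention to such schedules.

Fix an order. Let $A'_k$, $P'_k$ and $z_k$ be the sums of $a'$, $p'$ and $\delta$ over its first $k$ jobs. The schedule is feasible if and only if

$$\Gamma z_{k-1}+\eta(1)+P'_{k-1}-A'_k\ge0\quad\text{for all }k.\tag{5}$$

Its value is $\sum_k(I+2\Gamma k)+\Gamma\sum_k z_k+\sum_k P'_k$. We ask whether this is at most

$$\Theta=\sum_k(I+2\Gamma k)+\Gamma\sum_{\text{arc jobs}}\tbinom{a'}2+\Theta_1 .$$

*The positions of the fillers.* Condition (5) fails if $z_{k-1}<0$, and it holds if $z_{k-1}>0$. An arc job that starts at level $z$ raises the level through $z+1,\dots,z+a'-1$. The level returns to 0 in unit steps, so each such crossing is matched by one filler that starts at the crossed level. Summing the levels before all jobs gives

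$$\sum_k z_k=\sum_k z_{k-1}=\sum_{\text{arc jobs}}\Big(a'z+\tbinom{a'}2\Big).$$

Since $\Gamma>\Theta_1$, a feasible schedule of value at most $\Theta$ starts every arc job at level 0. So each arc job is followed by exactly $a'-1$ fillers. We consider only such orders from now on.

*The order of the arc jobs.* Index the arc jobs alone by $t=1,\dots,N$, and let $(u_t,v_t)$ be their arcs. With prefix sums indexed in the same way, put $y_t=\eta(1)+P'_{t-1}-A'_t$. Condition (5) says that all $y_t\ge0$. The sum $\sum_k P'_k$ over all jobs becomes

$$\sum_t a'_tP'_t=\sum_t a'_t\big(y_t+A'_t+p'_t-\eta(1)\big)=\Theta_0+\sum_t\eta(u_t)y_t .$$

So the question is whether the arcs have an order with

$$y_t\ge0\ \text{ for all }t,\qquad \sum_t\eta(u_t)y_t<Z(B+1).\tag{6}$$

Put $v_0=1$. If the order is not a walk from vertex 1, take the first $t$ with $u_t\ne v_{t-1}$. Then $y_t=x_{t-1}+\eta(v_{t-1})-\eta(u_t)$, so $|y_t|\ge\Lambda-D=B+1$. This contradicts (6).

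If the order is a tour, then $y_t=x_{t-1}$ and $x_0=x_N=0$. For nonnegative heights, the sum in (6) is $Z$ times the cost of the tour, plus a term between 0 and $4\Lambda ND<Z$. Hence (6) holds exactly for the solutions of SUM-TOUR, and Lemma 5 completes the proof. ∎

## 7 Problem $F3|hme|C_{\max}$ is PSPACE-complete for 22 job classes

A *move* is an integer interval $[l,r]$. It may be applied to an integer $\xi\in[l,r]$, and it replaces $\xi$ by $\xi-l-r$.

**Lemma 8.** *Suppose we are given an integer $\xi_0$ and $k$ moves with multiplicities, whose effects sum to zero. Deciding whether all the moves can be applied in some order, starting from $\xi_0$, reduces in polynomial time to $F3|hme|C_{\max}$ with $k+2$ job classes.*

*Proof.* Represent the move $[l,r]$ by the job $(\Gamma+l,\ \Gamma-r,\ \Gamma+l)$. Add one opening job $(1,\Gamma+\xi_0,2)$ and one closing job $(2,\Gamma-\xi_0,1)$. Choose $\Gamma$ so that every length involving it is at least 2. Let $P$ be the load of the second machine, and ask for makespan at most $P+2$.

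This bound forces the opening job to be first and the closing job to be last. It also forces the second machine to be busy throughout $[1,P+1]$. We may run the first machine without a break from time 0, and the third without a break up to time $P+2$. The opening and closing jobs are then feasible.

Consider any other job, with move $[l,r]$. Let $\xi$ be $\xi_0$ plus the effects of the preceding moves. The effect of a move is the length of its second operation minus that of its first, or of its third. So the job starts on the second machine $\xi-l$ time units after it leaves the first. Since all effects sum to zero, it starts on the third machine $r-\xi$ time units after it leaves the second. The schedule is therefore feasible exactly when every move is applicable. ∎

*Proof of Theorem 3.* Take an instance of MAX-TOUR. Let $n_v$ be the total multiplicity of the arcs entering $v$, including loops, so that $\sum_v n_v=N$. Put

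$$\Lambda=D+\max_vB_v+1,\qquad(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(9,17,33,65).$$

The twelve differences $\lambda_v-\lambda_u$ with $u\ne v$ are distinct. So are the twelve numbers $\lambda_v$, $-\lambda_v-2$ and $\lambda_v+4$, and all of these are congruent to 1 modulo 4.

Start at $\xi_0=\Lambda(\lambda_1+4)$, and use the following 20 moves:

- for each arc $e=(u,v)$, $s_e$ copies of the *arc move* $[-200\Lambda,\ 200\Lambda-E_e]$, where $E_e=\Lambda(\lambda_v-\lambda_u-4)+d_e$;
- for each vertex $v$, $n_v$ copies of the *lower test* $[\Lambda\lambda_v,\ \Lambda(\lambda_v+2)]$;
- for each vertex $v$, $n_v$ copies of the *upper test* $[-\Lambda(\lambda_v+4)-B_v,\ -\Lambda(\lambda_v+2)+B_v]$.

Their effects sum to zero. At any moment we have $\xi=\Lambda\theta+x$, where $x$ is the sum of the values $d_e$ used so far. Here $|x|\le D<\Lambda$, and $\theta\equiv1\pmod4$, because every move changes $\theta$ by a multiple of 4. It follows that:

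- the lower test of $v$ is applicable exactly when $\theta=\lambda_v$ and $x\ge0$, and it leads to $\theta=-\lambda_v-2$;
- the upper test of $v$ is applicable exactly when $\theta=-\lambda_v-2$ and $x\le B_v$, and it leads to $\theta=\lambda_v+4$;
- every arc move is applicable when $|\theta|\le69$.

Given a solution of MAX-TOUR, follow each arc move by the two tests of the vertex it enters. This applies all the moves.

Conversely, suppose that all $3N$ moves are applied. The last position equals the first, so we regard the $3N$ positions cyclically. For each $v$, the tests show that each of the values $\lambda_v$, $-\lambda_v-2$ and $\lambda_v+4$ is taken by $\theta$ at least $n_v$ times. This accounts for all $3N$ positions. So each value is taken exactly $n_v$ times, and no other value occurs.

Therefore every occurrence of $\lambda_v$ is followed by the lower test and then the upper test of $v$, and the other two values occur only in this way. An arc move for $(u,v)$ must thus lead from some $\lambda_{u'}+4$ to some $\lambda_{v'}$, where $\lambda_{v'}-\lambda_{u'}=\lambda_v-\lambda_u$.

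If $u\ne v$, this gives $(u',v')=(u,v)$. For a loop it gives $u'=v'$. The other arcs already supply all arrivals at the vertices 1, 2 and 4, so each loop is applied at vertex 3.

Hence the arc moves form a tour, and the tests enforce $0\le x_t\le B_{v_t}$. Lemmas 5 and 8 complete the proof. ∎

## 8 Conclusion

With listed supplies, high-multiplicity scheduling with one resource has short optimal schedules. With a regular supply it is PSPACE-complete for a fixed number of job classes, and so are the two smallest NP-hard flow shop problems for total completion time and makespan.

We have not tried to minimize the numbers 14 and 22, and it is open how many classes can be handled in polynomial time. Theorem 2 uses an unbounded number of classes. In particular, we do not know the complexity of $1|nr=1,a_j=1,reg,hme|\sum C_j$ for fixed $h$.
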